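# A square root law for the regression models that information criteria can select

Claude

*Autonomous unpublished manuscript*

**Abstract:** Information criteria and the constrained minimum criterion both choose from the maximum likelihood set, which consists of the best regression model of each size. By varying its level, the latter can select all $p+1$ of these models. We ask how many an information criterion can select when its penalty per variable may take any value. For a linear model with $n$ observations and $p$ independent normal predictors, a fixed number of them active, we show that the answer is $\min(p,\sqrt n)$ up to a logarithmic factor when $p\le n^\gamma$ and $\gamma<2/3$. For every $\gamma<1$, the selectable fraction tends to one if $p=o(\sqrt n)$ and to zero if $\sqrt n\log^5 n\ll p\le n^\gamma$. Thus, even in a nearly orthogonal design, almost every best subset can be out of reach of every such penalty.

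## 1 Introduction

Among regression models with $k$ of $p$ candidate variables, let $M_k^*$ be the one with the highest likelihood. Tsao (2024) called $\{M_k^*\}_{k=0}^p$ the maximum likelihood set and contrasted two ways of choosing from it. An information criterion, such as AIC (Akaike, 1973) or BIC (Schwarz, 1978), charges a penalty $\lambda$ for each variable. The constrained minimum criterion (CMC) takes the smallest model that a likelihood ratio test at level $\alpha$ does not reject. These look like two forms of one procedure, with $\alpha$ standing in for $\lambda$. However, varying $\alpha$ produces every member of the set, whereas varying $\lambda$ produces only those on the lower convex hull of the plot of deviance against size. In this paper, we count the models on that hull.

It is known that a penalized path can omit best subsets. Soussen, Idier, Duan and Brie (2015) and Nikolova (2016) describe the deterministic relation between the penalized and constrained least squares paths, but they do not determine how many models are omitted for random data. Probabilistic bounds on the number of Pareto optima (Beier and Vöcking, 2004; Röglin and Teng, 2009) are no help here, since the count is at most $p+1$ to begin with. For exactly orthogonal predictors the smallest residual sum of squares is convex in the model size, so one might expect few omissions when the predictors are independent. We show that this expectation is right for $p\ll\sqrt n$ and wrong for larger $p$, where the count stalls at about $\sqrt n$.

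The closest precedent we know is in physics. Le Doussal, Müller and Wiese (2012) used the non-rigorous replica method to describe how the ground state of the Sherrington–Kirkpatrick spin glass jumps as an external field varies. They interpret the net size of a jump as the square root of the number of spins that flip. Our upper bound proves an averaged counterpart of this picture for regression. We also borrow the cavity idea of adding one variable at a time (Mézard, Parisi and Virasoro, 1987), and the stability argument that few spins can be close to flipping (Thouless, Anderson and Palmer, 1977; Palmer and Pond, 1979). Integrals over boundaries between selection regions were used for degrees of freedom by Mikkelsen and Hansen (2018). Our main step is to show that exchanging two tied models is nearly the same as reversing a rotation of the response, which gives an exchangeable pair in the sense of Stein (1986).

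Section 2 sets out the model. Section 3 derives lower and upper bounds for the count and compares information criteria with CMC. Section 4 discusses what remains open. The lemmas are proved in the Appendix.

## 2 Model assumptions

Consider the linear model
$$y=\beta_0\mathbf 1+X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
with $\sigma^2$ unknown. We let $n\to\infty$ under three assumptions.

- (A1) The entries of the $n\times p$ matrix $X$ are independent $N(0,1)$ variables, independent of $\varepsilon$.
- (A2) The number $p^*\ge0$ of active variables, their coefficients and $\sigma^2>0$ are fixed.
- (A3) $p^*<p\le n^\gamma$ for a fixed $\gamma<1$.

Let $R_S$ be the residual sum of squares of the model $S\subseteq\{1,\dots,p\}$, and let
$$I_\lambda(S)=n\log R_S+\lambda|S|.$$
A minimizer of $I_\lambda$ is *optimal* at $\lambda$. A model is *selectable* if it is optimal at some $\lambda>0$, and $N$ denotes the number of selectable models. This definition covers penalties $\lambda$ chosen from the data. It also covers penalties that are increasing and concave in $|S|$, since a minimizer stays a minimizer when such a penalty is replaced by its tangent line.

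In the *pure noise problem* there is no intercept, the columns $x_1,\dots,x_p$ are independent $N(0,I_n)$ vectors, and $y$ is independent of them and uniform on the unit sphere.

**Lemma 2.1** *Under (A1)–(A3), there is a pure noise problem with $n-p^*-1$ observations and $p-p^*$ variables whose number $N_0$ of selectable models satisfies $P(N_0\le N\le N_0+p^*)\to1$.*

It therefore suffices to prove our theorems for the pure noise problem, and all calculations below refer to it. We write
$$L=\log n,\qquad \delta=L^2\sqrt{p/n},\qquad \tau=\sqrt\lambda,\qquad \Lambda=[L^2\delta^2,\,L^2].$$
Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. The symbol $\zeta_n$ stands for a quantity that vanishes faster than every power of $n$, uniformly in $\lambda\in\Lambda$. Since $\delta$ is used only as an upper bound, each estimate also holds for the first $p-1$ variables with the same $\delta$ and $\Lambda$.

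## 3 Main results

Let $P_S$ be the projection onto the span of the columns in $S$. Put $P_S^\perp=I-P_S$ and $r_S=P_S^\perp y$, and let $\hat\beta^S$ be the least squares coefficients. We discard the set on which $y,x_1,\dots,x_p$ are linearly dependent, which has codimension $n-p$. If $S$ is optimal, comparison with $S\setminus\{i\}$ and with $S\cup A$ gives
$$(\hat\beta_i^S)^2\|P_B^\perp x_i\|^2\ge\frac{\lambda R_S}{n}\quad(i\in S,\ B\subseteq S\setminus\{i\}),\qquad \|r_S-r_{S\cup A}\|^2\le\frac{\lambda|A|R_S}{n}.\tag{1}$$

### 3.1 Ties between optimal models

A *tie* is an ordered pair $(S,T)$ of distinct models that are both optimal. For such a pair, put
$$U=S\setminus T,\quad V=T\setminus S,\quad K=|U|+|V|,\quad m=|U|-|V|,\quad Q=I_\lambda(T)-I_\lambda(S).$$
Thus $K$ variables change status and the size changes by $m$. Comparing both models with $S\cup T$ in (1), we find that at a tie with $\lambda\in\Lambda$,
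$$R_T/R_S=e^{\lambda m/n}=1+O(L^2K/n),\qquad \|r_S-r_T\|\le2\tau\sqrt{K/n}\,\|r_T\|.\tag{2}$$

**Lemma 3.1** *At a tie, the gradient $\nabla Q$ with respect to the data is non-zero. If three models are optimal, the gradients of their criteria are affinely independent.*

Hence ties lie on smooth hypersurfaces, and triple ties have codimension two. For fixed $\lambda$, the optimal model is almost surely unique. As $\lambda$ decreases, it almost surely moves from the empty model to the full model through changes at $\lambda_1>\dots>\lambda_{N-1}$. Its size grows at $\lambda_j$ by some $m_j\ge1$, and $\sum_jm_j=p$.

Let $\varphi$ be the density of the data and $\mathcal H$ be surface measure. For a function $\psi$ of the data and the pair, define the *tie measure* $\rho=\rho_\lambda$ by
$$\rho[\psi]=\sum_{(S,T)}\int_{\{(S,T)\text{ is a tie}\}}\psi\,\frac{\varphi}{\|\nabla Q\|}\,d\mathcal H.$$
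It is invariant under permutations of the variables and under interchange of $S$ and $T$. We use the coarea and area formulas (Federer, 1969, Section 3.2) in the following forms. For an interval $J$,
$$E\sum_{j:\lambda_j\in J}\psi(m_j)=\frac12\int_J\rho_\lambda\big[\,|m|\,\psi(|m|)\,\big]\,d\lambda.\tag{3}$$
If the data have smooth coordinates $(a,\omega)$, where $a$ is real, has density $f$ and is independent of $\omega$, then
$$\rho\big[\psi\,|\partial_aQ|\big]=E\sum_a\ \sum_{\text{ties at }(a,\omega)}\psi\,f(a).\tag{4}$$

We apply (4) to the angle between $x_p$ and $y$. Write
$$x_p=\|x_p\|\{y\sin(a/\sqrt n)-g\cos(a/\sqrt n)\},\qquad |a|<\pi\sqrt n/2,$$
where $g$ is a uniform unit vector orthogonal to $y$. Then $a$ is independent of $\omega=(y,x_1,\dots,x_{p-1},g,\|x_p\|)$ and has density $f(a)\propto\cos^{n-2}(a/\sqrt n)$. This density is even and decreases in $|a|$. It satisfies $f(a)\le Ce^{-a^2/4}$, and $|(\log f)'(a)|\le2|a|$ for $|a|\le2L$.

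Now rotate the response, setting
$$y_u=y\cos(u/\sqrt n)+g\sin(u/\sqrt n).$$
Let $A_u$ be an optimal model for the response $y_u$ and the first $p-1$ variables, and let $\rho'$ be the tie measure of this reduced problem. Put $w_0=f(\tau)/(2\tau)$.

**Lemma 3.2** *Let $\lambda\in\Lambda$. There is an event $\mathcal E$, determined by $\omega$, with $P(\mathcal E^c)=\zeta_n$ and the following properties. On $\mathcal E$ we have $\|x_p\|\le2\sqrt n$, and (a) and (b) hold almost surely.*

*(a) There are $a_-<0<a_+$ with $|a_\pm|=\tau+O(\delta)$ such that the optimal model is $A_0$ when $a_-<a<a_+$, and contains variable $p$ when $a\notin[a_-,a_+]$.*

*(b) At $a=a_+$ there is one tie with $p\in U$. It has $T=A_0$ and $S=A_{u^*}\cup\{p\}$, where $u^*=\tau+O(\delta)$. At this tie $\partial_aQ=2\tau+O(\delta)$, and $w=f(a_+)/\partial_aQ$ satisfies*
$$|w/w_0-1|\le C\delta(\tau+\tau^{-1})=o(1).$$

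*(c) If $|\psi|\le n$ and $\psi$ does not depend on the sign of $x_p$, then*
$$\rho[\psi\,1\{p\in U\}]=2E[w\psi;\mathcal E]+\zeta_n,$$
*where $\psi$ on the right is evaluated at the tie in (b).*

**Lemma 3.3** *For $\lambda\in\Lambda$, an interval $J$ and a function $\psi(K,m)\ge0$,*
$$E\Big[\sum_{u\in J}\ \sum_{\text{reduced ties at }y_u}\psi;\ \mathcal E\Big]\le C|J|\,\tau\,n^{-1/2}\rho'[\sqrt K\,\psi].$$

By Lemma 3.2(a), a given variable is excluded at the left end of $\Lambda$ with probability at most $CL\delta$. It is included at the right end with probability $\zeta_n$. Therefore
$$E\sum_{j:\lambda_j\notin\Lambda}m_j\le CpL\delta.\tag{5}$$
Next, $\rho[K]=2p\,\rho[1\{p\in U\}]\le8pw_0+\zeta_n$ and $\int_\Lambda w_0\,d\lambda\le1/2$. Together with (3) for $\psi(m)=m$, this gives
$$\int_\Lambda\rho[K+m^2]\,d\lambda\le Cp.\tag{6}$$

We come to the main step. Let $\psi(K,m)$ be odd in $m$, with $|\psi|\le p$. By symmetry,
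$$\rho[m\psi]=2\rho[|U|\psi]=2p\,\rho[\psi\,1\{p\in U\}].$$
Put $d_u=|A_u\triangle A_0|$, $\Delta_u=|A_u|-|A_0|$ and $\psi_u=\psi(1+d_u,\Delta_u)$. The tie in Lemma 3.2(b) has $K=1+d_{u^*}$ and $m=1+\Delta_{u^*}$, so
$$\rho[m\psi]=4p\,E\big[w\{\psi(K,m)-\psi(K,m-1)\};\mathcal E\big]+\mathrm{Rem},\tag{7}$$
where $\mathrm{Rem}=4p\,E[w\psi_{u^*};\mathcal E]+\zeta_n$.

The pair $(y_0,y_\tau)$ is exchangeable and independent of $x_1,\dots,x_{p-1}$. Exchanging its members preserves $d_\tau$ and changes the sign of $\Delta_\tau$, so $E\psi_\tau=0$. Subtracting $4pw_0E\psi_\tau$ from Rem yields
$$|\mathrm{Rem}|\le Cpw_0\Big\{\delta(\tau+\tau^{-1})E[|\psi_{u^*}|;\mathcal E]+E[|\psi_{u^*}-\psi_\tau|;\mathcal E]\Big\}+\zeta_n.\tag{8}$$
Both bounds on $N$ come from (7) and (8).

### 3.2 A lower bound for the number of selectable models

For an integer $\ell\ge1$, take $\psi(m)=\operatorname{sign}(m)(|m|-\ell)_+$. This function is 1-Lipschitz, and
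$$0\le\psi(m)-\psi(m-1)\le|m-1|/\ell.$$
Put $D=n^{-1/2}\rho'[K+m^2]$. The size of $A_u$ changes only at ties, and $\sqrt K|m|\le K+m^2$. Lemma 3.3, applied to $[0,2\tau]$ and to $[\tau-C\delta,\tau+C\delta]$, therefore gives
$$E[|\Delta_{u^*}|;\mathcal E]\le C\tau^2D,\qquad E[|\Delta_{u^*}-\Delta_\tau|;\mathcal E]\le C\tau\delta D.$$
Since $w_0(\tau+\tau^2+\tau^3)\le C$, it follows from (7) and (8) that
$$\rho[m\psi]\le Cp(\ell^{-1}+\delta)D+\zeta_n.$$
Integrating over $\Lambda$, and using (3) and the version of (6) for $\rho'$, we obtain
$$E\sum_{j:\lambda_j\in\Lambda}(m_j-\ell)_+\le C(\ell^{-1}+\delta)\,\frac{p^2}{\sqrt n}.\tag{9}$$

First take $\ell=1$. As $p+1-N=\sum_j(m_j-1)$, (5) and (9) give
$$E(p+1-N)\le C(p^2+L^3p^{3/2})/\sqrt n.$$
If $p\ge L^6$, this is $O(p^2/\sqrt n)$. If $p<L^6$, it tends to zero, so $N=p+1$ with probability tending to one.

Now suppose $\gamma<2/3$, so that $\delta p/\sqrt n\to0$. Fix $t>1$ and take $\ell=\lceil tp/\sqrt n\rceil$. By (5), (9) and Markov's inequality, with probability at least $1-C/t-o(1)$,
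$$\sum_{\lambda_j\in\Lambda}m_j\ge p/2\qquad\text{and}\qquad\sum_{\lambda_j\in\Lambda}(m_j-\ell)_+\le p/4.$$
On this event $N\ell\ge p/4$, so $N\ge\min(p,\sqrt n)/(8t)$. In view of Lemma 2.1, we have proved the following.

**Theorem 3.1** *Assume (A1)–(A3).*

*(i) The number of models in the maximum likelihood set that are not selectable is at most $p^*+O_P(p^2/\sqrt n)$.*

*(ii) If $\gamma<2/3$, then $\min(p,\sqrt n)/N=O_P(1)$.*

### 3.3 An upper bound for the number of selectable models

We first show that ties involving few variables are rare. For a model $T$ and $i\notin T$, put
$$\nu=n-|T|,\qquad \tau_T=\tau\sqrt{\nu/n},\qquad z_i=\langle x_i,r_T\rangle/\|r_T\|.$$
Call variable $i$ *$\eta$-marginal* for $T$ if $|z_i|\ge(1-\eta)\tau_T$. Such a variable is close to being worth its penalty. An optimal model cannot have many of them, because some group of them would then be worth adding jointly.

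**Lemma 3.4** *Let $\lambda\in\Lambda$ and $L/\sqrt n\le\eta\le1/2$. The number $Z(\eta)$ of $\eta$-marginal variables for the optimal model satisfies $EZ(\eta)\le CL^2n\eta^2$.*

**Lemma 3.5** *There is a constant $C_1\ge1$ with the following property for $\lambda\in\Lambda$. Outside a set of ties of $\rho$-measure $\zeta_n$, all but at most $K/4$ variables in $U$ are $C_1L\sqrt{K/n}$-marginal for $T$.*

Let $1\le k\le p$ and $\eta=C_1L\sqrt{k/n}=o(1)$. By interchange of $S$ and $T$, ties with $|U|\ge K/2$ account for at least half of $\rho[K1\{K\le k\}]$. By Lemma 3.5, apart from a negligible set, such a tie with $K\le k$ has at least $K/4$ variables in $U$ that are $\eta$-marginal. Hence, by Lemma 3.2(c),
$$\rho[K1\{K\le k\}]\le16p\,E\big[w\,1\{p\text{ is $\eta$-marginal for $A_0$ at }a=a_+\};\mathcal E\big]+\zeta_n.$$

Suppose the event in this expectation occurs, and let $a_+-\tau\eta<a<a_+$. The optimal model is then $A_0$. Also, $z_p$ differs from its value at $a_+$ by at most $2\tau\eta$, so variable $p$ is $4\eta$-marginal. On this interval $f(a)\ge f(a_+)\ge\tau w$. Thus, given $\omega$, variable $p$ is $4\eta$-marginal for the optimal model with probability at least $\lambda\eta w$. Lemma 3.4 now gives
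$$\rho[K1\{K\le k\}]\le\frac{16\,EZ(4\eta)}{\lambda\eta}+\zeta_n\le\frac{CL^3\sqrt{nk}}{\lambda}.$$
Summing over dyadic ranges of $K$, we get
$$\rho[\sqrt K]\le CL^4\sqrt n/\lambda,\tag{10}$$
and the same bound holds for $\rho'$.

It remains to show that $|m|$ is on average no larger than a multiple of $\sqrt K$. In (7), take
$$\psi(K,m)=\max\{-1,\min(1,m/\sqrt K)\}.$$
Then $|m|\le m\psi+\sqrt K$. By Lemma 3.2(c), the first term on the right of (7) is at most
$$2\rho[|U|/\sqrt K]+\zeta_n=\rho[\sqrt K]+\zeta_n.$$
We have $|\psi|\le1$, and $\psi_{u^*}=\psi_\tau$ on $\mathcal E$ unless a reduced tie occurs within $C\delta$ of $\tau$. By Lemma 3.3 and (10), the probability of $\mathcal E$ together with such a tie is at most $C\delta L^4/\tau$. So (8) gives
$$|\mathrm{Rem}|\le Cpw_0\delta(\tau+L^4/\tau)+\zeta_n\le Cp\delta L^4/\lambda.$$
Consequently $\rho[|m|]\le CL^4(\sqrt n+p\delta)/\lambda$. Since $\int_\Lambda d\lambda/\lambda\le L$, (3) and (5) imply
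$$EN\le CL^5(\sqrt n+p\delta).$$
Lemma 2.1 carries the bound over, in probability, to the original model.

**Theorem 3.2** *Under (A1)–(A3),*
$$N=O_P\big(\sqrt n\,\log^5n+p^{3/2}n^{-1/2}\log^7n\big).$$
*In particular, $N=O_P(\sqrt n\log^5n)$ if $\gamma<2/3$.*

### 3.4 Comparison with the constrained minimum criterion

The likelihood ratio statistic of $M_k^*$ against the full model almost surely decreases strictly to zero as $k$ grows. As $\alpha$ runs through $(0,1)$, the $\chi^2$ critical value runs through $(0,\infty)$. So CMC selects each of the $p+1$ models at some level, and $N/(p+1)$ is the fraction of its selections that an information criterion can reproduce. The two theorems give the following.

**Corollary 3.1** *Assume (A1)–(A3).*

*(i) If $p\to\infty$ and $p=o(\sqrt n)$, then $N/(p+1)\to1$ in probability.*

*(ii) If $p/(\sqrt n\log^5n)\to\infty$, then $N/(p+1)\to0$ in probability.*

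*(iii) If $p=n^{\gamma+o(1)}$ with $0<\gamma<2/3$, then $\log N/\log n\to\min(\gamma,1/2)$ in probability.*

The proofs also describe how the penalized path skips models. Let $p\ge\sqrt n$, $\gamma<2/3$ and $t_n\to\infty$. By (5), (9) and Theorem 3.2, steps whose size lies between $p/(t_n\sqrt n\log^5n)$ and $t_np/\sqrt n$ account for all but $o_P(p)$ of the growth from the empty model to the full model. Once $p$ is well above $\sqrt n$, an information criterion therefore moves through the maximum likelihood set in jumps of roughly $p/\sqrt n$ sizes, however finely its penalty is tuned.

## 4 Concluding remarks

We have determined the number of selectable models up to a factor $\log^5n$ when $p\le n^\gamma$ and $\gamma<2/3$. This is essentially the range $p^{3/2}/n\to0$ in which Portnoy (1988) justified the $\chi^2$ calibration of likelihood ratios, on which CMC rests. We have not identified the correct power of the logarithm. For $2/3\le\gamma<1$, we have proved that the selectable fraction vanishes at $p\approx n^\gamma$, but not that the count remains near $\sqrt n$. The obstacle is the remainder (8), which we bounded without using any cancellation.

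Our comparison ranges over all penalties and all levels. It does not assert that CMC at a conventional level selects an unselectable model, nor that such models predict better. Convex penalties, including that of the corrected AIC, are not covered. Correlated predictors and generalized linear models would require a substitute for the rotation symmetry behind (8).

## 5 Appendix: proofs of lemmas

We use two standard Gaussian bounds (see Davidson and Szarek, 2001).

First, the largest singular value of an $i\times j$ standard normal matrix exceeds $\sqrt i+\sqrt j+t$ with probability at most $e^{-t^2/2}$. For $i\ge j$, the same bound holds for the probability that the smallest singular value is below $\sqrt i-\sqrt j-t$.

Second, a $b$-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2b^2)}$.

**Proof of Lemma 2.1.** Let $S^*$ be the active set. Project $y$ and the inactive columns onto the orthogonal complement of the intercept and the active columns. Given the active columns, the projections are independent isotropic normal vectors in dimension $n-p^*-1$. After normalizing the response, they form a pure noise problem. Up to a common factor, its residual sums of squares are those of the models containing $S^*$.

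Since $p=o(n)$, we have $R_{S^*}/n\to\sigma^2$ and $R_{\{1,\dots,p\}\setminus\{j\}}/n\to\sigma^2+\beta_j^2$ in probability for $j\in S^*$. So, with probability tending to one,
$$n\log R_S\ge n\log R_{S^*}+cn\quad\text{for all }S\not\supseteq S^*.$$
On this event, a selectable model with at least $p^*$ variables contains $S^*$ and gives a selectable model of the pure noise problem. Almost surely there is at most one selectable model of each smaller size, so $N\le N_0+p^*$.

Conversely, Lemma 3.2(a) shows that, with probability tending to one, the empty model of the pure noise problem is optimal at the right end of its interval $\Lambda$. Each of its selectable models then corresponds to a penalty of at most $2L^2$ in the original problem. At such a penalty, every $S\not\supseteq S^*$ is worse than $S^*$. Hence $N\ge N_0$. $\square$

**Proof of Lemma 3.1.** We have $\nabla_{x_i}\log R_S=-2\hat\beta_i^Sr_S/R_S$. By (1), for optimal $S$ this is non-zero exactly when $i\in S$. Distinct optimal models thus have distinct gradients, which is the first assertion.

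They also have non-parallel residuals. Indeed, parallel residuals are equal because $\langle r_S,y\rangle=\|r_S\|^2$, and equal residuals force equal coefficient vectors.

Given three optimal models, choose $i$ in some but not all of them. Consider a linear relation among the three gradients whose coefficients sum to zero. Its $x_i$ component shows that the coefficient of each model containing $i$ is zero. At most two gradients remain, and they are distinct, so all coefficients vanish. $\square$

**Proof of Lemma 3.2.** Let $h_A(u)$ be the criterion of $A\subseteq\{1,\dots,p-1\}$ for the response $y_u$, and let $h=\min_Ah_A$. Let $\Pi$ be the projection onto the first $p-1$ columns. Define $\mathcal E$ as the event that

- $\|x_p\|\le2\sqrt n$,
- $\|\Pi y_u\|^2\le1/2$ for all $u$, and
- $h$ is $C\delta$-Lipschitz.

*Step 1: the probability of $\mathcal E$.* With probability $1-\zeta_n$, we have $\|x_p\|\le2\sqrt n$ and $\|\Pi y\|+\|\Pi g\|\le CL\sqrt{p/n}$. The latter bounds $\|\Pi y_u\|$ for all $u$. With $\dot y_u=\sqrt n\,\partial_uy_u$,
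$$h_A'(u)=-\frac{2\sqrt n\,\langle P_Ay_u,\dot y_u\rangle}{1-\|P_Ay_u\|^2}.$$
Fix $u$. Given $y_u$ and the first $p-1$ columns, $A_u$ is determined and $\dot y_u$ is a uniform unit vector orthogonal to $y_u$. Hence $|\langle P_{A_u}y_u,\dot y_u\rangle|\le L\|\Pi y_u\|/\sqrt n$ with probability $1-\zeta_n$, which gives $|h'(u)|\le C\delta$.

Apply this on a grid of mesh at most $\delta$ covering one period of $h$. When $\|\Pi y_u\|^2\le1/2$ throughout, all $h_A''$ are bounded by a constant, so $h(u)-Cu^2$ is concave. The derivative bound therefore extends from the grid to the one-sided derivatives at all $u$. Thus $P(\mathcal E^c)=\zeta_n$.

*Step 2: the value of including variable $p$.* The line $y+\mathbb Rx_p$ consists of the points
$$y_u\,\frac{\cos(a/\sqrt n)}{\cos((u-a)/\sqrt n)},\qquad|u-a|<\pi\sqrt n/2.$$
Put $\Psi(v)=-2n\log\cos(v/\sqrt n)$. The least criterion among models without variable $p$ is $h(0)$. Among models with it, the least criterion is $h(0)+\lambda-\Gamma(a)$, where
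$$\Gamma(a)=\max_u\{h(0)-h(u)+\Psi(a)-\Psi(u-a)\}.$$
Ties with $p\in U$ occur exactly when $\Gamma(a)=\lambda$. They have $T=A_0$ and $S=A_{u^*}\cup\{p\}$, where $u^*$ attains the maximum. By Lemma 3.1, for almost every $\omega$ there is only one such tie at each solution $a$.

The inequality $\Gamma(a)\le\lambda$ says that, for all $u$,
$$\cos(u/\sqrt n)+\tan(a/\sqrt n)\sin(u/\sqrt n)\le\exp\{(\lambda+h(u)-h(0))/(2n)\}.$$
If $\sin(u/\sqrt n)=0$, this holds strictly. Otherwise it confines $\tan(a/\sqrt n)$ to a half-line. So $\{\Gamma\le\lambda\}$ is an interval, and $\Gamma=\lambda$ only at its endpoints. In particular there are at most two solutions.

*Step 3: parts (a) and (b).* We have $\Psi(v)\ge v^2$, and $\Psi(v)=v^2+O(v^4/n)$ for $|v|\le2L$. On $\mathcal E$, comparison with $u=a$ gives $|u^*-a|\le C\delta$ and
$$|\Gamma(a)-\Psi(a)|\le C\delta|a|+C\delta^2.$$
As $L\delta\le\tau\le L$, the equation $\Gamma=\lambda$ has one positive and one negative solution, with $|a_\pm|=\tau+O(\delta)$. At $a_+$, the envelope theorem gives
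$$\partial_aQ=\Psi'(a_+)+\Psi'(u^*-a_+)=2\tau+O(\delta).$$
The estimate for $w$ follows from this and the bound on $(\log f)'$.

*Step 4: part (c).* At any tie with $p\in U$, direct differentiation and (1) give
$$|\partial_aQ|=\frac{2\sqrt n\,|\hat\beta_p^S|\,\|x_p\|}{\cos(a/\sqrt n)}\ge2\tau\sqrt{R_S}\ge\tau\,(1-\|\Pi y\|^2)^{1/2},$$
where the last inequality uses (2). Apply (4) to $\psi1\{p\in U\}/|\partial_aQ|$. There are at most two terms, $f\le C$, and the beta distribution of $\|\Pi y\|^2$ gives $E(1-\|\Pi y\|^2)^{-1}\le C$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $\zeta_n$. On $\mathcal E$, the points $a_+$ and $a_-$ contribute equally, because $(a,g)\mapsto(-a,-g)$ preserves $\mathcal E$ and the distribution, and only changes the sign of $x_p$. $\square$

**Proof of Lemma 3.3.** On $\mathcal E$, every reduced tie along the rotation has $R_S,R_T\ge1/2$. For fixed columns, $\{y_u:u\in J\}$ is a uniformly random arc of a great circle. Crofton's formula on the sphere (Santaló, 1976), in the form of Rice's formula, states that the expected sum of $\psi$ over its crossings of these ties equals
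$$|J|\,\rho'\big[\psi\,1\{R_S,R_T\ge1/2\}\,E_g|\partial_uQ|\big].$$
Here the derivative is taken at $u=0$, and $E_g$ averages over $g$. We have $\partial_uQ=2\sqrt n\langle v,g\rangle$ with $v=r_T/R_T-r_S/R_S$. By (2),
$$\|v\|=\frac{\|r_T-r_S\|}{\|r_T\|\,\|r_S\|}\le C\tau\sqrt{K/n}.$$
Finally, $E_g|\langle v,g\rangle|\le\|v\|/\sqrt{n-1}$. $\square$

**Proof of Lemma 3.4.** Let $C_0\ge2$ be a large constant. Choose an even integer $k$ between $C_0n\eta^2$ and $2C_0n\eta^2$, and put $s=k\lceil L^2\rceil\le k^2$. It suffices to prove $P\{Z(\eta)\ge s\}=\zeta_n$, and we may assume $s\le p$.

Fix a set $W$ of $s$ variables and signs $\kappa_i$ for $i\in W$. Let $T$ be optimal among models disjoint from $W$. Given $y$ and the columns outside $W$, the vectors $\xi_i=\kappa_iP_T^\perp x_i$ are independent standard normal vectors in dimension $\nu=n-|T|$. Put $\xi_A=\sum_{i\in A}\xi_i$ and
$$\Xi=\binom sk^{-1}\sum_{B\subseteq W,\ |B|=k}\ \min_{A\subseteq B}\big(\|\xi_A\|^2-\nu|A|\big).$$

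Suppose all variables in $W$ are $\eta$-marginal for the overall optimal model, with $\operatorname{sign}z_i=\kappa_i$. That model is then $T$. For non-empty $A\subseteq W$, the second inequality in (1) gives
$$\frac{|A|^2(1-\eta)^2\tau_T^2}{\|\xi_A\|^2}\le\frac{\langle r_T,\xi_A\rangle^2}{R_T\|\xi_A\|^2}\le\frac{\lambda|A|}{n}.$$
Hence $\|\xi_A\|^2\ge(1-2\eta)\nu|A|$, and so $\Xi\ge-2\eta\nu k$. We show that this is very unlikely.

To bound the mean of $\Xi$, split $B$ into equal halves $B_1$ and $B_2$. Put $v=\xi_{B_1}$ and $t_j=\langle\xi_j,v\rangle/\|v\|$ for $j\in B_2$. Take
$$A=B_1\cup\{j\in B_2:t_j<0\},\qquad Y=\sum_{j\in B_2}\max(-t_j,0).$$
Then $E\|\xi_A\|^2=E(\|v\|-Y)^2+(\nu-1)k/4$ and $E|A|=3k/4$. The variable $Y$ is independent of $v$, with $EY\ge ck$ and $EY^2\le k^2$. Also, $E\|v\|^2=\nu k/2$ and $E\|v\|\ge c\sqrt{k\nu}$. As $k=o(\nu)$, we obtain
$$E\Xi\le-2E\|v\|\,EY+EY^2\le-c_0k^{3/2}\sqrt\nu$$
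for an absolute constant $c_0>0$. We choose $C_0$ so large that $2\eta\nu k\le c_0k^{3/2}\sqrt\nu/2$.

For concentration, let $\xi$ be the matrix with columns $\xi_i$. Then $\Xi$ is the minimum of $\operatorname{tr}(\xi\Theta\xi^T)-\nu\operatorname{tr}\Theta$ over the matrices $\Theta$ obtained by choosing $A(B)\subseteq B$ for each $B$ and averaging $1_{A(B)}1_{A(B)}^T$. Such a matrix has non-negative entries, at most $k/s$ on the diagonal and at most $(k/s)^2$ elsewhere. Since $s\le k^2$, its Frobenius norm is at most $\sqrt2\,k^2/s$.

It follows that $\Xi$ is $9\sqrt\nu\,k^2/s$-Lipschitz on the set $\{\|\xi\|_{\rm op}\le3\sqrt\nu\}$, whose complement has probability at most $e^{-\nu/2}$. Extend $\Xi$ from this set with the same Lipschitz constant. This changes its mean by $o(1)$, since both functions have polynomially bounded second moments. Gaussian concentration gives
$$P(\Xi\ge-2\eta\nu k)\le e^{-cs^2/k}+e^{-\nu/2}\le e^{-csL^2}+e^{-n/4}.$$
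There are at most $(2p)^s\le e^{2sL}$ choices of $W$ and the signs, and $sL=o(n)$. A union bound completes the proof. $\square$

**Proof of Lemma 3.5.** We may assume $U$ is non-empty. Let $X_U$ be the matrix of columns in $U$, and put
$$G=P_T^\perp X_U,\qquad H=(P_T-P_{T\setminus V})X_U.$$
Call the tie *regular* if all singular values of $G$ lie within $5L\sqrt K$ of $\sqrt\nu$, and $\|H\|_{\rm op}\le5L\sqrt K$.

We first show that irregular ties have measure $\zeta_n$. For a set $U$, let $T_U$ be optimal among models disjoint from $U$. It is independent of $X_U$. Let $\mathcal B$ be the event that, for some $U\ni p$ and $V\subseteq T_U$, one of the two bounds fails for $T=T_U$ with $5$ replaced by $1$. The singular value bounds give
$$P(\mathcal B)\le\sum_{K\ge1}(2p)^K\,3e^{-KL^2/8}=\zeta_n.$$

Suppose $\mathcal E$ holds and the tie at $a_+$ is irregular. Almost surely its model $T$ equals $T_U$, which does not depend on $a$. Moving $a$ from $a_+$ to any point of $[0,1]$ moves $x_p$ by at most $4L$, so $\mathcal B$ holds at every such point. Since $P(0\le a\le1)\ge c$, the probability of $\mathcal E$ together with an irregular tie at $a_+$ is $\zeta_n$. As $w\le C/\tau$, Lemma 3.2(c) shows that irregular ties with $p\in U$ have measure $\zeta_n$. Summing over the variables proves the claim.

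Now consider a regular tie. Put $\eta=L\sqrt{K/n}=o(1)$, $e=r_T-r_S$ and $b=\hat\beta^S_U$. We have $P_T^\perp e=Gb$, and $e$ is orthogonal to the columns in $S\cap T=T\setminus V$. Since $X_U^Tr_S=0$,
$$X_U^Tr_T=X_U^Te=G^TGb+H^Te.$$
Regularity gives
$$\|G^TG-\nu I\|_{\rm op}\le C\eta n,\qquad\|b\|\le2\|e\|/\sqrt n,\qquad\|H\|_{\rm op}\le5\eta\sqrt n.$$
Using (2) to bound $\|e\|$, we obtain
$$\sum_{i\in U}\big(z_i-\nu b_i/\|r_T\|\big)^2\le C\eta^2\tau^2K.$$
So $|z_i-\nu b_i/\|r_T\||\le C\eta\tau$ for all but at most $K/4$ indices $i\in U$.

Finally, regularity gives $\|P_{S\cap T}^\perp x_i\|\le(1+C\eta)\sqrt\nu$, and (2) gives $R_S\ge(1-C\eta)R_T$. The first inequality in (1) then shows that $\nu|b_i|/\|r_T\|\ge(1-C\eta)\tau_T$ for every $i\in U$. Since $\tau\le2\tau_T$, all but at most $K/4$ of these variables are $C_1\eta$-marginal. $\square$
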